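\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Eb}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Conv}{\mathop{\mbox{\Large$*$}}}

\title{\bf On the Limit and Polynomial Bounds of Convergence for the Availability Factor of a Series System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Barlow--Proschan series system of $n$ elements with independent life and repair times of finite mean, in which every repair suspends the other elements. A necessary and sufficient condition is found for the availability factor to converge from every initial state. Suppose also that all tails are $O(s^{-K})$, $K>1$, and that the system starts new or from a fixed state. The error is $O(t^{1-K})$ if all life distributions are spread out, or if all but one of them and one repair distribution are. One spread-out repair distribution alone gives $O(t^{-\min(1,K-1)})$. Both exponents are optimal, the second for $n\ge2$.
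\end{abstract}

\section{Introduction}

A series system consists of $n$ restorable elements and works only while all of them work. When an element fails, the system stops until it is repaired. Meanwhile the other elements neither age nor fail (``suspended animation''). Elements that fail simultaneously are repaired one after another. We are interested in the availability factor $A(t)$, the probability of finding the system at work at time $t$.

Here is the formal description. Element $j$ has life times $\xi_{j,k}>0$ with distribution $F_j$ and repair times $\eta_{j,k}\ge0$ with distribution $G_j$, $k\ge1$. All these variables are independent, and $\xi_j,\eta_j$ denote independent generic copies. The \emph{initial state} is a vector $(x_0,x_1,\dots,x_n)$ with nonnegative entries. Here $x_0$ is the residual time of the repair in progress, if any, and $x_j$ is the amount of work until the next failure of element $j$. This vector may be random, independently of the $\xi_{j,k}$ and $\eta_{j,k}$. A \emph{new} system has $x_0=0$ and independent $x_j\sim F_j$. Put
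\[
S_{j,k}=\sum_{i=1}^k\xi_{j,i},\qquad N_j(v)=\#\{k\ge0:S_{j,k}\le v\},\qquad R_j(v)=\sum_{k=1}^{N_j(v)}\eta_{j,k}.
\]
The calendar time after $u$ units of work and the availability factor are
\[
T(u)=x_0+u+\sum_{j=1}^nR_j(u-x_j),\qquad A(t)=\Pb\{t=T(u)\text{ for some }u\ge0\}.
\]

The model goes back to Barlow and Proschan \cite{BP}. They showed that, for finite means, the long-run \emph{fraction} of working time equals
\[
A=\Big(1+\sum_{j=1}^n\frac{\Eb\,\eta_j}{\Eb\,\xi_j}\Big)^{-1}.
\]
This does not say whether $A(t)$ tends to $A$, or how fast.

For $n=1$ these are questions of classical renewal theory \cite{As,Fe}. In that case Veretennikov and Zverkina \cite{VZ} obtained by coupling an explicit bound $C(1+t)^{-\alpha}$, $1<\alpha<K-1$, for tails at most $(1+s)^{-K}$ with $K>3$. They bound the failure intensity from both sides, but ask for no smoothness of the repair distribution.

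For $n\ge2$ the system has in general no regeneration points. Systems with suspended animation have been studied in the steady state and through Markov chain models \cite{Kh,Wa}. Convergence bounds for other non-regenerative systems, with two elements, were obtained in \cite{Ve,Z1,Z2} under conditions on the failure and repair intensities. We know of no criterion for the existence of $\lim A(t)$ in the series system with general distributions, and of no sharp rate.

Our goal is to give the criterion, and to answer a question suggested by \cite{VZ}: which distributions may be left without any smoothness, and at what cost in the rate? It turns out that one smooth repair distribution suffices for a polynomial bound. However, two non-smooth life distributions can produce slow beats, which limit the exponent to $1$ even when all tails are exponentially small.

A successful coupling is not available in this generality. For instance, if $\xi_1=\xi_2=1$, the difference of the two residual lives modulo $1$ never changes. We regard the availability factor as a function on $\R^n$ and use an exact mean value identity for it.

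Assumptions and notations are collected in Section 2. The results are stated in Section 3 and proved in Section 4.

\section{Assumptions and notations}

\subsection{Assumptions}

Throughout, $\mu_j=\Eb\,\xi_j$ and $\Eb\,\eta_j$ are finite. Theorem 1 needs nothing more. For the rates we suppose that, for some $K>1$, $L\ge1$ and all $j$,
\begin{equation}\label{ass}
\Pb\{\xi_j>s\},\ \Pb\{\eta_j>s\}\le\frac{L}{(1+s)^K}\quad(s\ge0),\qquad \Pb\{\xi_j>1/L\}\ge1/L .
\end{equation}

Call a distribution $F$ \emph{$L$-spread} if, for some integer $1\le k\le L$, the convolution power $F^{*k}$ dominates $1/L$ times Lebesgue measure on an interval of length $1/L$. Every spread-out distribution, in particular every distribution with a density, is $L$-spread for all large $L$ \cite[Ch.~VII]{As}.

An index $j\in\{1,\dots,n\}$ is \emph{regular} if $F_j$ is $L$-spread. The index $0$ is \emph{regular} if at least one of $G_1,\dots,G_n$ is $L$-spread.

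\subsection{Notations}

\noindent\textbf{1.} Let $f_j(s)=\Eb\,e^{-s\xi_j}$ and $g_j(s)=\Eb\,e^{-s\eta_j}$. A vector $\omega\in\R^n$ is a \emph{resonance} if
\[
f_j(i\omega_j)\,g_j(i\theta)=1\quad\text{for all }j,\qquad\text{where }\theta=\omega_1+\dots+\omega_n .
\]
Equivalently, $\omega_j\xi_j+\theta\eta_j\in2\pi\mathbb Z$ a.s.\ for all $j$. A resonance is \emph{visible} if $\omega\ne0$ and $f_j(i\omega_j)\ne1$ for every $j$ with $\omega_j\neq0$. A visible resonance necessarily has $\theta\ne0$.

\medskip\noindent\textbf{2.} Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and let $e_0=(1,\dots,1)$. For $y\in\R^n$ put $|y|=\max_j|y_j|$, $\underline y=\min_jy_j$ and $\osc y=\max_jy_j-\underline y$. We write $\Delta_h=\delta_0-\delta_h$ for $h\in\R^n$, and $\|\cdot\|$ for the total variation norm. A function is \emph{right continuous} if it is continuous as $y'\to y$ with $y'_j\ge y_j$ for all $j$. Absolutely continuous measures are identified with their densities.

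\medskip\noindent\textbf{3.} We place $F_j$ and the measure $\bar F_j(dv)=\Pb\{\xi_j>v\}\,dv$ on the ray $\{ve_j:v\ge0\}$. We place $G_j$ and $\bar G_j(dv)=\Pb\{\eta_j>v\}\,dv$ on the ray $\{ve_0:v\ge0\}$. Define the following measures on $\R^n_+$:
\begin{gather*}
Q_j=F_j*G_j,\qquad U_j=\sum_{k\ge0}Q_j^{*k},\qquad B_j=\bar F_j*U_j,\qquad \Pi_j=\bar F_j/\mu_j,\\
Q=\Conv_jQ_j,\qquad U=\Conv_jU_j,\qquad \Pi=\Conv_j\Pi_j,\\
\mathscr P=A\Big(\Pi+\sum_{j=1}^n\mu_j^{-1}\,F_j*\bar G_j*\Conv_{l\ne j}\Pi_l\Big).
\end{gather*}
Both $\Pi$ and $\mathscr P$ are probability measures. They are absolutely continuous, because any $n$ of the vectors $e_0,\dots,e_n$ form a basis.

\medskip\noindent\textbf{4.} The initial state enters through the vector $z=(x_0+x_1,\dots,x_0+x_n)$.

\section{Main results}

\begin{theorem}
Let all means be finite. If there is no visible resonance, then $A(t)\to A$ for every initial state. If there is a visible resonance, then $A(t)$ has no limit for some nonrandom initial state.
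\end{theorem}

In particular, $A(t)\to A$ if one repair distribution is non-lattice, or if all life distributions are non-lattice. Here non-lattice means that the characteristic function has modulus less than $1$ away from the origin.

It is not enough that each $\xi_j+\eta_j$ be non-arithmetic. Take $n=2$ and $\eta_j=\sqrt2/4$, and let $\xi_j$ take the two values $1-\sqrt2/2$ and $2-\sqrt2/2$. The availability of each element on its own converges, but $(2\pi,2\pi)$ is a visible resonance.

\begin{theorem}
Let \eqref{ass} hold, and assume one of the following.
\begin{itemize}
\item[(a)] At most one of the indices $0,1,\dots,n$ is not regular. Put $\alpha=K-1$.
\item[(b)] The index $0$ is regular. Put $\alpha=\min(1,K-1)$.
\end{itemize}
There is a number $\gamma$ depending only on $K$ such that, with $C=(2nL)^\gamma$, for every initial state and all $t\ge0$,
\[
|A(t)-A|\le\frac{C}{(1+t)^{\alpha}}+\Pb\{|z|\ge t/C\}.
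\]
\end{theorem}

For a new system the last term is at most $nL(1+t/C)^{-K}$, so it can be dropped after increasing $\gamma$. The setting of \cite{VZ} falls under (a) with $n=1$.

\begin{theorem}
Let $K>1$. There are new systems satisfying \eqref{ass}, for some $L$, with the following properties.
\begin{itemize}
\item[(a)] For any $n\ge1$: all indices are regular, and $\limsup_{t\to\infty}t^{K-1}|A(t)-A|>0$.
\item[(b)] For any $n\ge2$ and any positive nonincreasing function $\epsilon(t)\to0$ on $[0,\infty)$: two life times are constant, all other life times and all repair times are exponential, and
\[
\limsup_{t\to\infty}\frac{t\,|A(t)-A|}{\epsilon(t)}=\infty .
\]
\item[(c)] For any $n\ge1$: only the indices $0$ and $1$ are not regular, and $A(t)$ has no limit.
\end{itemize}
\end{theorem}

Theorems 2 and 3 therefore give the best exponent for every choice of the indices at which regularity is not assumed:
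\begin{center}
\begin{tabular}{l|l}
Indices not assumed regular & Best general exponent\\ \hline
at most one & $K-1$\\
two or more, not including $0$ & $\min(1,K-1)$\\
two or more, including $0$ & convergence may fail
\end{tabular}
\end{center}

\section{Proofs}

\subsection{\emph{The availability factor as a function of $n$ variables}}

For $v\in\R^n_+$ and $y\in\R^n$ put $R(v)=\sum_jR_j(v_j)$, $\Phi(v)=v+R(v)e_0$, and
\begin{gather*}
a(y)=\Pb\{y\in\Phi(\R^n_+)\},\qquad c(y)=\Pb\{R(y-\underline y\,e_0)\le\underline y\},\\
b_\ell(y)=\Pb\{\ell+R((\ell+\osc y)e_0)\ge\underline y\}\qquad(\ell\ge0).
\end{gather*}
The function $b_\ell$ will bound all the error terms caused by the start of the process. It is nondecreasing in $\ell$, it satisfies $1-c\le b_\ell$, and it tends to zero when $\underline y\to\infty$ with $\osc y$ bounded.

Fix a nonrandom initial state, and let $x=(x_1,\dots,x_n)$. For $u\ge|x|$ we have $\Phi(ue_0-x)=T(u)e_0-z$. Hence $te_0-z\in\Phi(\R^n_+)$ exactly when $t=T(u)$ for some $u\ge|x|$. It follows that
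\begin{equation}\label{Aa}
0\le A(t)-a(te_0-z)\le\Pb\{T(|x|)>t\}=1-c(te_0-z).
\end{equation}

\begin{lemma}\label{L1}
For each $l$ let $\widetilde B_l$ be either $B_l$ or $G_l*B_l$. Let $I_j$ be Lebesgue measure on the segment $\{ve_j:0\le v<h\}$, where $j\ge1$.
\begin{itemize}
\item[(i)] $\Conv_l\widetilde B_l$ has a density at most $1$, and $I_j*\Conv_{l\ne j}\widetilde B_l$ has a density at most $b_h$.
\item[(ii)] The function $a$ is a right continuous density of $\Conv_l(G_l*B_l)$. With $\eta=\eta_1+\dots+\eta_n$,
\begin{equation}\label{key}
a(y)=\Eb\,U(J_y),\qquad J_y=\prod_{j=1}^n(y_j-\eta-\xi_j,\;y_j-\eta].
\end{equation}
\item[(iii)] For all $m\ge1$ and $\ell\ge0$ we have $0\le a-a*Q^{*m}\le Q^{*m}\{|x|>\ell\}+b_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R_j^-(v)$ be the sum $R_j(v)$ without its last term. Split $\R_+$ into the intervals $[S_{j,k},S_{j,k+1})$. This shows that $B_j$ is the expected image of Lebesgue measure under $v\mapsto ve_j+R_j^-(v)e_0$. With $R_j$ in place of $R_j^-$, the expected image is $G_j*B_j$.

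Choose each $\widetilde R_j$ among $R_j$, $R_j^-$ and $0$, and put $\widetilde\Phi(v)=v+e_0\sum_j\widetilde R_j(v_j)$. This map moves points along lines parallel to $e_0$ and is strictly increasing on each of them, so it is injective. It is a translation on each box
\[
E_k=\prod_j[S_{j,k_j},S_{j,k_j+1}),\qquad k\in\mathbb Z^n_+ .
\]
Therefore the expected image of Lebesgue measure on a Borel set $E\subset\R^n_+$ has density $\Pb\{y\in\widetilde\Phi(E)\}$. By independence of the elements, the two measures in (i) are such images, for $E=\R^n_+$ and for $E=\{v_j<h\}$ with $\widetilde R_j=0$. Moreover, $y=\widetilde\Phi(v)$ implies $\osc v=\osc y$. Hence
\begin{equation}\label{bd}
y=\widetilde\Phi(v),\quad\underline v\le\ell\qquad\Longrightarrow\qquad\underline y\le\ell+R((\ell+\osc y)e_0).
\end{equation}
This proves (i) and the claim about the density in (ii). The set $\Phi(\R^n_+)$ is a locally finite union of boxes closed on the left and open on the right, so $a$ is right continuous.

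Put $W_k=\sum_j\sum_{i\le k_j}(\xi_{j,i}e_j+\eta_{j,i}e_0)$. The events $\{y\in\Phi(E_k)\}$ are disjoint, and the $k$-th of them says that
\[
y-W_k-e_0\sum_j\eta_{j,k_j+1}\in\prod_j[0,\xi_{j,k_j+1}).
\]
The variables with index $k_j+1$ are independent of $W_k$, and the laws of the $W_k$ add up to $U$. This gives \eqref{key}.

Summing only over those $k$ with all $k_j\ge m$ gives $a*Q^{*m}(y)$. On the remaining events $y=\Phi(v)$ with $\underline v<\max_jS_{j,m}\le|W_{(m,\dots,m)}|$. Now (iii) follows from \eqref{bd}.
\end{proof}

\subsection{\emph{A mean value identity}}

\begin{lemma}\label{L2}
Everywhere on $\R^n$ we have $a*\mathscr P=A\,(c*\Pi)$.
\end{lemma}

\begin{proof}
Both sides are bounded and vanish outside $\R^n_+$. They are continuous, since $\mathscr P$ and $\Pi$ have densities. So it suffices to compare their Laplace transforms at $s\in(0,\infty)^n$.

Write $\sigma=\sum_js_j$, $f_j=f_j(s_j)$ and $g_j=g_j(\sigma)$. The transform of $\Pi_j$ is $p_j=(1-f_j)/(\mu_js_j)$. The transform of $G_j*B_j$ is
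\[
q_j=\int_0^\infty e^{-s_jv}\,\Eb\,e^{-\sigma R_j(v)}\,dv=\frac{\mu_jp_jg_j}{1-f_jg_j},
\]
and $\widehat a=\prod_jq_j$. Since $\sigma\prod_lp_l=\sum_j\mu_j^{-1}(1-f_j)\prod_{l\ne j}p_l$, we obtain
\[
\widehat{\mathscr P}=\frac A\sigma\sum_j\frac{(1-f_j)+f_j(1-g_j)}{\mu_j}\prod_{l\ne j}p_l,
\qquad
\widehat a\,\widehat{\mathscr P}=A\,\widehat\Pi\cdot\frac1\sigma\sum_jg_j\prod_{l\ne j}q_l .
\]

To compute $\widehat c$, split $\R^n$ according to the smallest coordinate. Where this is the $j$-th, write $y=v+\tau e_0$ with $v\in\R^n_+$ and $v_j=0$. The Jacobian is $1$, and $c(y)=\Pb\{R(v)\le\tau\}$. Integration in $\tau$ gives $\sigma^{-1}e^{-s\cdot v}\,\Eb\,e^{-\sigma R(v)}$. Since $R_j(0)=\eta_{j,1}$, integration in $v$ then gives $\sigma^{-1}g_j\prod_{l\ne j}q_l$. Summing over $j$ completes the proof.
\end{proof}

\subsection{\emph{Proof of Theorem 1}}

We adapt to $U$ the scheme of Feller's proof of the renewal theorem \cite[Ch.~XI]{Fe}. Two known results are used.
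\begin{itemize}
\item The Choquet--Deny theorem \cite{CD}: if $\nu$ is a probability measure on $\R^n$ and a bounded continuous function $f$ satisfies $f*\nu=f$, then every point of the support of $\nu$ is a period of $f$.
\item Ranga Rao's theorem \cite{RR}: weak convergence of finite measures on a Euclidean space to an absolutely continuous limit is uniform over convex Borel sets.
\end{itemize}

Let $H$ be the closed subgroup of $\R^n$ generated by the supports of $Q_1,\dots,Q_n$. The mean vectors $\mu_je_j+(\Eb\,\eta_j)e_0$ have determinant $\mu_1\cdots\mu_n/A\ne0$. Hence $H$ spans $\R^n$ and $\R^n/H$ is compact. The characters of $\R^n/H$ are the functions $e^{i\omega\cdot y}$ with $\omega$ a resonance. Normalize the Haar measure $m_H$ of $H$ so that, for integrable $\phi$, the mean of $m_H*\phi$ over $\R^n/H$ is $\int\phi$. Put
\[
a_\infty(y)=\frac{A}{\mu_1\cdots\mu_n}\,\Eb\,m_H(J_y).
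\]
This function is bounded, $H$-periodic and right continuous. Its Fourier coefficient at a resonance $\omega$ is
\begin{equation}\label{coef}
A\prod_{j=1}^n g_j(i\theta)\,\frac{1-f_j(i\omega_j)}{i\omega_j\mu_j},
\end{equation}
where the fraction is read as $1$ if $\omega_j=0$. In particular its mean is $A$. We claim that, for every nonrandom initial state,
\begin{equation}\label{asym}
A(t)-a_\infty(te_0-z)\to0 .
\end{equation}

Choose $h,p>0$ with $\Pb\{\xi_j>h\}\ge p$ for all $j$. Then $pI_j\le\bar F_j$. Put $U^{(j)}=U-U*Q_j=\Conv_{l\ne j}U_l$. Lemma \ref{L1}(i) gives
\begin{equation}\label{tb}
U(y-[0,h)^n)\le p^{-n},\qquad U^{(j)}(y-[0,h)^n)\le p^{1-n}\,b_h(y)
\end{equation}
for almost every $y$. So $U$ is uniformly bounded on the translates of any bounded set.

Let $t_k\to\infty$, and write $t_ke_0-z=h_k+w_k$ with $h_k\in H$ and $w_k$ bounded. Along a subsequence, $U(h_k+\cdot)$ converges vaguely to a measure $V$ on $H$. By the second bound in \eqref{tb}, $U^{(j)}(h_k+\cdot)\to0$ vaguely. For continuous compactly supported $\phi$, bounded convergence now gives $V*\phi*Q_j=V*\phi$ for every $j$. By the Choquet--Deny theorem $V$ is $H$-invariant, so it is a multiple of $m_H$.

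The identity component of $H$ is a linear subspace, and a bounded set meets only finitely many of its cosets in $H$. On each coset $V$ is a multiple of Lebesgue measure, and a box cuts out a convex set. By Ranga Rao's theorem, $U(h_k+J)\to V(J)$ uniformly over the boxes $J$ in any bounded set. (If the cosets are points, this is immediate.)

Also, $U(J_y)$ is at most a constant times $\prod_j(1+\xi_j)$, which is integrable. Hence \eqref{key} gives
\[
a(h_k+w)\to\kappa\,a_\infty(w)\quad\text{locally uniformly in }w,
\]
for some $\kappa\ge0$. Since $c(h_k+w)\to1$ for each $w$, Lemma \ref{L2} yields $\kappa\,a_\infty*\mathscr P=A$. Taking the mean over $\R^n/H$ gives $\kappa=1$. Together with \eqref{Aa}, this proves \eqref{asym} along a subsequence of any sequence, and so in general.

At a resonance $|g_j(i\theta)|=1$. So for $\omega\ne0$ the coefficient \eqref{coef} is nonzero exactly when $\omega$ is visible. If no resonance is visible, then $a_\infty=A$ almost everywhere, and hence everywhere by right continuity. Thus $A(t)\to A$. Random initial states follow by bounded convergence.

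Conversely, suppose that $A(t)$ has a limit for every nonrandom initial state. By \eqref{asym}, $a_\infty(y+te_0)$ has a limit for every $y$. Its Fourier coefficients in $y$ then have limits too. These coefficients are \eqref{coef} multiplied by $e^{i\theta t}$. A visible resonance has $\theta\neq0$ and a nonzero coefficient, so none exists. \qed

\subsection{\emph{Large deviations and smoothing}}

In Subsections 4.4--4.6 we assume \eqref{ass}. The letter $C$ denotes quantities bounded by $(2nL)^\gamma$, where $\gamma$ depends only on $K$ and may change from line to line. For a given $t$ put
\[
D(r)=\{y:|y-te_0|<r\}.
\]
Fix $C_1=1+2L/(K-1)$, $\varepsilon=1/(24nC_1L^2)$ and $m=\lfloor\varepsilon t/(8nC_1)\rfloor$. Then $m\ge t/C$ once $t\ge C$. The next two lemmas are standard. We prove them in order to follow the constants.

\begin{lemma}\label{L3}
For $t\ge C$ we have $Q^{*m}\{|x|\ge\varepsilon t/4\}\le Ct^{1-K}$. Moreover, on $D(\varepsilon t)$,
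\[
b_{\varepsilon t}\le Ct^{1-K},\qquad|a-a*Q^{*m}|\le Ct^{1-K}.
\]
\end{lemma}

\begin{proof}
Let $Y_1,Y_2,\dots$ be independent copies of one of the $\xi_j$ or $\eta_j$. We first show that
\begin{equation}\label{ld}
\Pb\{Y_1+\dots+Y_k\ge x\}\le Cx^{1-K}\qquad(k\ge1,\ x\ge C_1k).
\end{equation}
The event does not change if $Y_i$ is replaced by $Y_i'=\min(Y_i,x)$, and $k\,\Eb\,Y_1'\le x/2$. Fix $r\in(1,\min(K,2))$ and $p\ge K+2$, depending only on $K$, with $(r-1)p/2\ge K-1$. Then $\Eb(Y_1')^2\le Cx^{2-r}$ and $\Eb(Y_1')^p\le Cx^{p-K}$. Rosenthal's inequality \cite{Ro} bounds the $p$-th absolute central moment of the sum by a constant depending on $p$ times $(k\,\Eb(Y_1')^2)^{p/2}+k\,\Eb(Y_1')^p$. Since $k\le x$, Markov's inequality gives \eqref{ld}.

The norm of a vector with law $Q^{*m}$ is at most the total of $2n$ sums of $m$ terms each. So \eqref{ld} with $x=\varepsilon t/(8n)$ gives the first claim.

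Next take $k=\lfloor t/(2nC_1)\rfloor$, so that $3\varepsilon t\le k/(2L^2)$. Each $\xi_{j,i}$ exceeds $1/L$ with probability at least $1/L$. By Chernoff's bound,
\[
\Pb\{N_j(3\varepsilon t)>k\}=\Pb\{S_{j,k}\le3\varepsilon t\}\le e^{-k/(8L)}\le Ct^{1-K}.
\]
With \eqref{ld} for $x=t/(2n)$, this gives $\Pb\{R(3\varepsilon t\,e_0)\ge t/2\}\le Ct^{1-K}$. On $D(\varepsilon t)$ we have $\osc y\le2\varepsilon t$ and $\underline y-\varepsilon t\ge t/2$, so the bound on $b_{\varepsilon t}$ follows. The last claim follows from Lemma \ref{L1}(iii).
\end{proof}

\begin{lemma}\label{L4}
If $j\in\{0,\dots,n\}$ is regular, then $\|\Delta_{he_j}*Q^{*k}\|\le C(1+|h|)k^{-1/2}$ for all $h\in\R$ and $k\ge1$.
\end{lemma}

\begin{proof}
The measure $Q$ has an $L$-spread convolution factor $F$ on the line $\R e_j$. For some $k_0\le L$, the law $F^{*k_0}$ contains with weight $L^{-2}$ a uniform law on an interval of length $1/L$. So $Q^{*k}$ is a mixture of laws having $\nu$ such uniform factors, where $\nu$ is binomial with parameters $\lfloor k/k_0\rfloor$ and $L^{-2}$.

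For $\nu\ge1$ the convolution of these factors has a unimodal density on the line, bounded by $C\nu^{-1/2}$. A shift by $h$ changes it by at most $C|h|\nu^{-1/2}$ in norm. The norm in the lemma is thus at most $C(1+|h|)\,\Eb(1+\nu)^{-1/2}$. It remains to note that $\Eb(1+\nu)^{-1}\le L^3/k$.
\end{proof}

\subsection{\emph{Differences of the function $a$}}

Put $N=\lceil2(K-1)\rceil$ in case (a) of Theorem 2, and $N=2$ in case (b).

\begin{lemma}\label{L5}
Let $M\ge1$, $t\ge C$ and $\varepsilon t\ge8NM$. If $h_1,\dots,h_N\in\R^n$ have norms at most $M$, then
\[
|\Delta_{h_1}*\dots*\Delta_{h_N}*a|\le CM^Nt^{-\alpha}\quad\text{on }D(\varepsilon t/4).
\]
\end{lemma}

\begin{proof}
By right continuity it suffices to prove the bound almost everywhere. We use the following observation. Omit any one of the directions $e_0,\dots,e_n$. Then a point $h$ with $|h|\le M$ can be joined to $0$, inside $\{|x|\le M\}$, by $n$ segments in the remaining directions. Indeed, if $e_i$ with $i\ge1$ is omitted, move first along $e_0$ until the $i$-th coordinate is correct, and then correct the others.

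\medskip\noindent\emph{Case (a).} Use only regular directions. Telescoping and Lemma \ref{L4} give $\|\Delta_h*Q^{*k}\|\le CMk^{-1/2}$ for $|h|\le M$. With $k=\lfloor m/N\rfloor$ we get
\[
\|\Delta_{h_1}*\dots*\Delta_{h_N}*Q^{*m}\|\le CM^Nt^{-N/2}.
\]
Since $0\le a\le1$, this proves the bound for $a*Q^{*m}$. Lemma \ref{L3} transfers it to $a$.

\medskip\noindent\emph{Case (b).} Now $Q$ need not smooth in any direction except $e_0$. We first show that, for \emph{distinct} $i,j\in\{0,\dots,n\}$ and $0<h,h'\le1/L$,
\begin{equation}\label{mixed}
|\Delta_{he_i}*\Delta_{h'e_j}*a|\le Ct^{-\alpha}\quad\text{on }D(\varepsilon t/2).
\end{equation}

For $j\ge1$ let $I_j$ be Lebesgue measure on $\{ve_j:0\le v<h'\}$. Then $\Delta_{h'e_j}*\bar F_j=I_j*(\delta_0-F_j)$, as one sees from Laplace transforms. Since $(\delta_0-Q_j)*U_j=\delta_0$, it follows that
\begin{equation}\label{turn}
\Delta_{h'e_j}*G_j*B_j=I_j-(\delta_0-G_j)*I_j*U_j .
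\end{equation}
Thus, up to the term $I_j$, a difference in the direction $e_j$ turns into the difference $\delta_0-G_j$ in the direction $e_0$. By \eqref{ass} we also have $I_j\le L\bar F_j$, so that $I_j\le I_j*U_j\le LB_j$.

Let $i,j\ge1$, and define $I_i$ in the same way with length $h$. Apply \eqref{turn} to the factors $i$ and $j$ of $a=\Conv_l(G_l*B_l)$. This gives
\begin{equation}\label{dec}
\Delta_{he_i}*\Delta_{h'e_j}*a=(\delta_0-G_i)*(\delta_0-G_j)*w+r,
\end{equation}
where $w=I_i*U_i*I_j*U_j*\Conv_{l\ne i,j}(G_l*B_l)$. By Lemma \ref{L1}(i), $0\le w\le L^2$. The remainder $r$ consists of the three terms in which $I_i$ or $I_j$ appears without its renewal measure. The same lemma gives $|r|\le5Lb_1$.

If $i=0$, apply \eqref{turn} to the factor $j$ only. We get \eqref{dec} with $-\Delta_{he_0}$ in place of $\delta_0-G_i$, with $0\le w\le L$, and with $r=\Delta_{he_0}*r'$, where $0\le r'\le b_1$.

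In both cases $|r|\le5L$ on $\R^n$, and $|r|\le Ct^{1-K}$ on $D(3\varepsilon t/4)$ by Lemma \ref{L3}. The tail bound in that lemma then gives $|r*Q^{*m}|\le Ct^{1-K}$ on $D(\varepsilon t/2)$. By Lemma \ref{L4},
\[
\|(\delta_0-G_l)*Q^{*k}\|\le C(1+\Eb\,\eta_l)k^{-1/2}\le Ck^{-1/2},
\]
and the same holds for $\Delta_{he_0}$. Take $k=\lfloor m/2\rfloor$. The first term of \eqref{dec}, convolved with $Q^{*m}$, is then at most $C/t$ in absolute value. So \eqref{mixed} holds for $a*Q^{*m}$, and by Lemma \ref{L3} for $a$.

Finally, telescope $\Delta_{h_1}$ into at most $CM$ terms $\pm\delta_x*\Delta_{he_i}$ with $|x|\le M$ and $0<h\le1/L$. For each of these terms, telescope $\Delta_{h_2}$ in the same way along a path that omits the direction $e_i$. This yields at most $CM^2$ expressions of the form \eqref{mixed}, translated by at most $2M\le\varepsilon t/4$. The lemma follows.
\end{proof}

\subsection{\emph{Completion of the proof of Theorem 2}}

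The theorem is trivial for $t\le C$, so we may take $t\ge C$. By \eqref{ass} we have $\mu_j\ge L^{-2}$, and hence
\begin{equation}\label{tail}
\mathscr P\{|x|\ge r\}+\Pi\{|x|\ge r\}\le Cr^{1-K}\qquad(r>0).
\end{equation}
Put $d=a-A$, so that $|d|\le1$. By Lemma \ref{L2}, $d*\mathscr P=-A\,(1-c)*\Pi$. Lemma \ref{L3} and \eqref{tail} give
\begin{equation}\label{mv}
|d*\mathscr P|\le Ct^{1-K}\quad\text{on }D(\varepsilon t/2).
\end{equation}

Let $q=2^{-N-\alpha-2}$. By \eqref{tail} there is $M\in[1,C]$ with $\mathscr P\{|x|>M\}\le q$, and we may assume $\varepsilon t\ge8NM$. Let $\mathscr P_0$ be $\mathscr P$ conditioned on $\{|x|\le M\}$, and let $\mathscr P_1$ be the restriction of $\mathscr P$ to $\{|x|>M\}$. Then
\[
|d*\mathscr P_0|\le2|d*\mathscr P|+2|d|*\mathscr P_1 .
\]
Now use the identity
\[
d=d*(\delta_0-\mathscr P_0)^{*N}+d*\mathscr P_0*\sum_{k=0}^{N-1}(\delta_0-\mathscr P_0)^{*k}.
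\]
Its first term is an average of the differences in Lemma \ref{L5}, so it is at most $Ct^{-\alpha}$ in absolute value on $D(\varepsilon t/4)$. The sum in the second term has norm at most $2^N$ and is supported in $\{|x|\le NM\}$.

Put $\Theta(r)=\sup_{D(r)}|d|$. If $r+\rho\le\varepsilon t/4$ and $\rho\ge2NM$, then \eqref{tail} and \eqref{mv} give
\begin{align*}
\Theta(r)&\le Ct^{-\alpha}+2^{N+1}\big(Ct^{1-K}+q\,\Theta(r+\rho)+\mathscr P\{|x|\ge\rho/2\}\big)\\
&\le C\rho^{-\alpha}+2^{-\alpha-1}\Theta(r+\rho).
\end{align*}
Since $\Theta\le1$, the resulting inequality also holds for $0<\rho<2NM$, with a larger $C$.

We iterate it in the way familiar from elliptic regularity \cite{GG}. Start from $r=\varepsilon t/8$ and take the steps $\rho_k=2^{-k-4}\varepsilon t$, $k\ge0$. This gives
\[
\Theta(\varepsilon t/8)\le C\sum_{k\ge0}2^{-(\alpha+1)k}\rho_k^{-\alpha}\le Ct^{-\alpha}.
\]
By \eqref{Aa} and Lemma \ref{L3}, $|A(t)-A|\le Ct^{-\alpha}$ for every nonrandom initial state with $|z|<\varepsilon t/8$. Conditioning on the initial state finishes the proof. \qed

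\subsection{\emph{Proof of Theorem 3}}

\noindent\emph{Part (a).} Let all life times be exponential with mean $1$, and let $\Pb\{\eta_j>s\}=(1+s)^{-K}$. A working system fails at rate $n$, so $1-A(t)=n\int_0^tA(s)(1+t-s)^{-K}ds$. For $d(t)=A(t)-A$ this reads
\[
d(t)+n\int_0^td(s)(1+t-s)^{-K}ds=\frac{nA}{K-1}(1+t)^{1-K}.
\]
Suppose that $d(t)=o(t^{1-K})$. Splitting the integral at $t/2$ shows that the left side is $o(t^{1-K})$, a contradiction.

\medskip\noindent\emph{Part (b).} Let $\xi_1=1$ and $\xi_2=1/\beta$ with $\beta\in[1,2]$. Let all other life times and all repair times be exponential with mean $1$. Then $A=1/(n+\beta)$. Put $\psi(u)=u-\lfloor u\rfloor-\frac12$, $\chi=\log(1+s)$ and
\[
\Psi=s+(1+\beta)\chi+\frac{(n-2)s}{1+s}=\frac sA-\varkappa s^2+O(|s|^3),\qquad\varkappa=\frac{1+\beta}2+n-2 .
\]
In $u$ units of work the first two elements fail $\lfloor u\rfloor+\lfloor\beta u\rfloor$ times. The others fail a Poisson number of times, with mean $(n-2)u$. The Laplace transform of $A(t)$ is $\int_0^\infty\Eb\,e^{-sT(u)}du$. So for $\operatorname{Re}s>0$ the transform of $A(t)-A$ is
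\[
Z_\beta(s)=(1+s)\int_0^\infty e^{-\Psi u}\,e^{\chi(\psi(u)+\psi(\beta u))}\,du-\frac As .
\]
For fixed $s$ it is continuous in $\beta$, by dominated convergence.

Fix coprime positive integers $p,q$ with $1<p/q<2$. Let $\delta\downarrow0$ and take
\[
\beta=\frac{p+\delta}q,\qquad s=2\pi iA\delta+w\delta^2,\qquad w\in\{1,2\}.
\]
Below, the constants in $O(\cdot)$ may depend on $p,q,n$. We have
\[
\Psi=2\pi i\delta+(w/A+4\pi^2A^2\varkappa)\delta^2+O(\delta^3),\qquad\chi^2=-4\pi^2A^2\delta^2+O(\delta^3).
\]
Expand the second exponential in $Z_\beta$ to second order in $\chi$. The remainder contributes $O(\delta^3/\operatorname{Re}\Psi)=O(\delta)$. For a bounded function $f$ with a period in $[\frac12,1]$ and mean $\bar f$, summation over periods gives $\int_0^\infty e^{-\Psi u}f(u)\,du=\bar f/\Psi+O(1)$. Hence the terms with $\psi(u)$, $\psi(\beta u)$ and their squares contribute $O(\delta)$. Also $(1+s)/\Psi-A/s=A+A^2\varkappa+O(\delta)$. Thus
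\[
Z_\beta(s)=A+A^2\varkappa+(1+s)\chi^2J+O(\delta),\qquad J=\int_0^\infty e^{-\Psi u}\psi(u)\psi(\beta u)\,du .
\]

The Fourier series of $\psi$ gives
\[
W(x):=\frac1q\int_0^q\psi(v)\,\psi(pv/q+x)\,dv=\sum_{k\ne0}\frac{e^{2\pi ikqx}}{4\pi^2k^2pq}.
\]
Write $\beta u=pu/q+\delta u/q$. On each interval $[lq,(l+1)q]$, freeze $e^{-\Psi u}$ and $\delta u/q$ at the left endpoint. Since $\psi$ has bounded variation over a period and $|\Psi|=O(\delta)$, this costs $O(\delta)|e^{-\Psi lq}|$. The same is true for the integral of $e^{-\Psi u}W(\delta u/q)$. Summing over $l$, we get
\[
J=\int_0^\infty e^{-\Psi u}W(\delta u/q)\,du+O(\delta^{-1})=\frac1{4\pi^2pq\,(\Psi-2\pi i\delta)}+O(\delta^{-1}),
\]
because the terms with $k\ne1$ add up to $O(\delta^{-1})$. Therefore
\begin{equation}\label{beat}
Z_\beta(s)=A+A^2\varkappa-\frac{A^3}{pq\,(w+4\pi^2A^3\varkappa)}+O(\delta).
\end{equation}

Put $\tau(\sigma)=\sigma\int_0^\infty e^{-\sigma t}\epsilon(t)\,dt$, which tends to $0$ as $\sigma\downarrow0$. For an integer $M$ let $\mathscr B_M$ be the set of $\beta\in[1,2]$ such that
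\[
|Z_\beta(s)-Z_\beta(s+\operatorname{Re}s)|\le M\,\tau(\operatorname{Re}s)\quad\text{whenever }\operatorname{Re}s>0 .
\]
This set is closed. The values \eqref{beat} for $w=1$ and $w=2$ stay a positive distance apart as $\delta\downarrow0$. So $(p+\delta)/q\notin\mathscr B_M$ for small $\delta$, and $\mathscr B_M$ has empty interior. By Baire's theorem some $\beta$ lies in none of the sets $\mathscr B_M$.

If the upper limit in (b) were finite for this $\beta$, then $t|A(t)-A|\le M\epsilon(t)$ for some $M$ and all $t$. The inequality $1-e^{-\sigma t}\le\sigma t$ would then give $\beta\in\mathscr B_M$, a contradiction.

\medskip\noindent\emph{Part (c).} Let $\xi_1=\eta_1=\frac12$. For $j\ge2$ let $\eta_j=1$ and let $\xi_j$ be exponential. Then $T(u)$ equals $u+\frac12\lfloor2u\rfloor$ plus an integer. So $A(t)=0$ whenever the fractional part of $t$ is at least $\frac12$. On the other hand $T(u)/u\to1/A$ a.s., so the time average of $A(t)$ tends to $A>0$. Hence $A(t)$ has no limit. \qed

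\medskip
\noindent\textbf{Remark.} The proof of Theorem 2 uses no compactness argument, so $\gamma$ can be computed from it. We have not evaluated it, and for $n=1$ we make no numerical comparison with the constant of \cite{VZ}.

\end{document}
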